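# Verification of sufficient optimality conditions under two-norm discrepancy for elliptic problems with control in the principal part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control-constrained problems for quasilinear elliptic systems on $C^{1,1}$ domains, where the control may enter the principal part. Such problems are differentiable in $L^\infty$, coercive at best in $L^2$, and may have no solution. Suppose that an approximation with Hölder continuous control and gradients is given, at which the linearized state equation is invertible and the second variation is coercive. We show that a small energy-norm residual implies the existence of a nearby local solution that satisfies the second-order sufficient condition, and that the error is equivalent to the residual. This is proved for all such systems in two dimensions, and in every dimension for isotropic systems with a scalar control. An example with a semidefinite constraint shows that the statement is false for general systems in three dimensions. For the control of a scalar diffusion coefficient, we reduce the coercivity check to a pointwise inequality and a finite matrix inequality.

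**Mathematics Subject Classification (2020).** Primary 49K20; Secondary 49N60, 49K40, 65N15.

**Keywords.** verification of optimality conditions, two-norm discrepancy, control in the coefficients, Hölder regularity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain of class $C^{1,1}$, and let $U\subset\mathbb R^m$ be closed, convex and non-empty. We denote the norms of $L^2$, $L^\infty$ and $C^{0,\sigma}(\bar\Omega)$ by $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_\sigma$. The space $Y=H^1_0(\Omega;\mathbb R^N)$ carries the norm $\|Dy\|$, where $Dy=(y,\nabla y)$. We study the problem

$$\min J(u,y)=\int_\Omega L(x,u,Dy)\,\mathrm dx\tag{1.1}$$

subject to $y\in Y$ and

$$-\operatorname{div}a(x,u,Dy)+d(x,u,Dy)=0,\qquad u(x)\in U\ \text{ a.e.}\tag{1.2}$$

A pair $(u,y)$ is admissible if it satisfies (1.2) and $u$, $Dy$ are bounded. With $E=(d,a)$ and $Z=(u,Dy,Dp)$, define

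$$H(x,Z)=L(x,u,Dy)-E(x,u,Dy)\cdot Dp .$$

Let $\mathcal V$ be the closed subspace of $L^2$ formed by all $Z$ with $u\in L^2$ and $y,p\in Y$. Let $\mathcal K$ be its subset given by $u(x)\in U$. A bounded $\bar Z\in\mathcal K$ is *stationary* if

$$(H'(\bar Z),Z-\bar Z)\ge0\qquad\forall Z\in\mathcal K.\tag{1.3}$$

This comprises the state equation, the adjoint equation, and the inclusion $-H_u\in N_U(\bar u)$. The second-order sufficient condition requires in addition

$$(H_{XX}(\bar Z)X,X)\ge\alpha\|v\|^2\tag{1.4}$$

for all solutions $X=(v,Dz)$ of the linearized state equation such that $v$ vanishes on a strongly active set.

Condition (1.4) refers to a point that is not known. Rösch and Wachsmuth [11, 14] replaced it by a condition at a computed approximation. From that condition they deduced the existence of a solution, an error bound, and (1.4) itself. Problems with two-norm discrepancy are explicitly excluded in [14]. Later work treats finitely many control parameters [1], ordinary differential equations [17], and criteria at an exact stationary point of a semilinear problem [5]. For equations without inequality constraints, see [9].

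For semilinear equations the discrepancy can often be removed [3], because the nonlocal part of the second derivative is smoothing. This is no longer true for an equation such as $-\operatorname{div}(u\nabla y)=f$. There the nonlocal part is a singular integral operator of order zero, which is in general neither compact in $L^2$ nor bounded in $L^\infty$. Weak lower semicontinuity is lost, and minimizers need not exist [8]. Passing to Hölder spaces does not help directly, since the projection onto the constraints is not Lipschitz continuous there. To our knowledge, no verification result is available for constrained controls in the principal part.

Our main result, Theorem 4.6, recovers all three conclusions of [14] in each of the following cases:

- $n=2$, with no structural restriction on the system or on $U$;
- $n$ is arbitrary, the control is scalar, and the system is isotropic;
- $n$ is arbitrary, and the control is unconstrained or not coupled to the gradients.

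The approximation must be Hölder continuous, and the linearized state equation must be invertible. Neither strict complementarity nor a gradient penalty on the control is needed. Some restriction is necessary: Theorem 3.2 shows that the result is false for general systems with $n=3$.

The core of the proof is a Hölder estimate for the linearized variational inequality. In the isotropic case it rests on the following observation. After the coefficients are frozen, the sum of the control and its multiplier solves a single scalar elliptic equation in divergence form.

Several tools come from elsewhere. The linearization is Robinson's [10]. Contraction in a weak norm on a set of regular functions was used by Malanowski [7] and by Dontchev and Hager [4] for state-constrained ordinary differential equations. The scalar equation is modelled on the treatment of Bellman's equation for two operators by Brezis and Evans [2]. We also use Widman's hole filling [16] and Campanato's method [6]. The counterexample adapts the null Lagrangian technique of Šverák and Yan [12].

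The results have limitations. The threshold for the residual is obtained constructively, but we have not evaluated it, and we expect it to be pessimistic. The finite coercivity test is worked out only for a scalar diffusion coefficient. General systems with box constraints in dimension $n\ge3$ remain open.

Section 2 gives an abstract verification theorem, and Section 3 the counterexample. In Section 4 the theorem is applied to (1.1)–(1.2). The Hölder estimate is proved in Section 5. Section 6 treats the control of a diffusion coefficient.

## 2. Verification with two norms

In this section, $\mathcal K$ is any closed convex subset of $L^2(\Omega;\mathbb R^k)$, and $F$ maps $\mathcal K\cap L^\infty$ into $L^2$. We look for a bounded $\bar Z\in\mathcal K$ with

$$(F(\bar Z),Z-\bar Z)\ge0\qquad\forall Z\in\mathcal K.\tag{2.1}$$

Let $\sigma\in(0,1)$ and $Z_h\in\mathcal K\cap C^{0,\sigma}$. With the $L^2$-projection $\Pi_{\mathcal K}$, the residual of $Z_h$ is

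$$\epsilon=\|Z_h-\Pi_{\mathcal K}(Z_h-F(Z_h))\|.\tag{2.2}$$

Let $Q$ be a bounded linear operator on $L^2$, and set $g_Z=F(Z)-QZ$. The linearized problem is to find $Z\in\mathcal K$ with

$$(QZ+g,Z'-Z)\ge0\qquad\forall Z'\in\mathcal K.\tag{2.3}$$

**Assumption 2.1.** Problem (2.3) has a unique solution $T(g)$ for every $g\in L^2$. There are constants $c_0,c_\sigma,M$ with

$$\|T(g)-T(g')\|\le c_0\|g-g'\|,\tag{2.4}$$

$$\|T(g)\|_\sigma\le c_\sigma(1+\|g\|_\sigma),\tag{2.5}$$

$$\|g_Z-g_{Z'}\|\le MR\|Z-Z'\|,\qquad \|g_Z\|_\sigma\le M(1+R\|Z-Z_h\|_\sigma).\tag{2.6}$$

Here (2.6) is required for all $R\in(0,1]$ and all $Z,Z'\in\mathcal K$ within $L^\infty$-distance $R$ of $Z_h$.

Note that (2.5) asks only for a bound, not for continuity in $C^{0,\sigma}$. We will combine it with the interpolation inequality

$$\|W\|_\infty\le c_I\|W\|^{\vartheta}\|W\|_\sigma^{1-\vartheta},\qquad\vartheta=\frac{2\sigma}{n+2\sigma}.\tag{2.7}$$

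Set $r_+=2(1+c_0+c_0\|Q\|)\epsilon$ and $\Lambda=2\|Z_h\|_\sigma+2c_\sigma(1+M)$.

**Assumption 2.2.** The number $R\in(0,1]$ satisfies

$$2MR\max(c_0,c_\sigma)\le1,\qquad c_Ir_+^\vartheta\Lambda^{1-\vartheta}\le R.$$

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, problem (2.1) has exactly one solution with $\|\bar Z-Z_h\|_\infty\le R$. It satisfies $\|\bar Z-Z_h\|_\sigma\le\Lambda$ and*

$$(2+\|Q\|+M)^{-1}\epsilon\le\|\bar Z-Z_h\|\le r_+.$$

*Proof.* The solutions of (2.1) are the fixed points of $Z\mapsto T(g_Z)$. On the $L^\infty$-ball of radius $R$ around $Z_h$, this map has Lipschitz constant at most $1/2$ in $L^2$. This gives uniqueness.

Let $Z^1=\Pi_{\mathcal K}(Z_h-F(Z_h))$. The variational inequality of the projection says that $Z^1=T(g_{Z_h}+(I-Q)(Z^1-Z_h))$. Hence $\|T(g_{Z_h})-Z_h\|\le r_+/2$. The set

$$\mathcal B=\{Z\in\mathcal K:\ \|Z-Z_h\|\le r_+,\ \|Z-Z_h\|_\sigma\le\Lambda\}$$

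is closed in $L^2$, and by (2.7) it lies in the $L^\infty$-ball. For $Z\in\mathcal B$ we obtain $\|T(g_Z)-Z_h\|\le r_+$ and

$$\|T(g_Z)-Z_h\|_\sigma\le\|Z_h\|_\sigma+c_\sigma(1+M+MR\Lambda)\le\Lambda .$$

Banach's theorem yields a fixed point $\bar Z\in\mathcal B$. The lower bound follows by comparing (2.2) with the identity $\bar Z=\Pi_{\mathcal K}(\bar Z-F(\bar Z))$. □

For (1.3), coercivity will give (2.4), and smoothness of the data will give (2.6). The question is whether (2.5) holds as well.

## 3. On coercivity and boundedness of solutions

We construct a coercive problem with constant coefficients and polynomial data whose only solution is unbounded. Let $\Omega$ be the unit ball of $\mathbb R^3$, $r=|x|$, and $\theta=x/r$. Let $U$ be the cone of positive semidefinite symmetric $9\times9$ matrices. Using Kronecker products, define the $U$-valued functions

$$u_*=r^{-1/4}(\theta\theta^T)\otimes(\theta\theta^T),\qquad\mu=r^{-1/4}(I-\theta\theta^T)\otimes(I-\theta\theta^T).$$

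For unit vectors $\theta,\theta'$, write $t=\theta\cdot\theta'$. With the Legendre polynomials $P_l$ we have

$$u_*(\theta)\cdot\mu(\theta')=(1-t^2)^2=\tfrac8{15}-\tfrac{16}{21}P_2(t)+\tfrac8{35}P_4(t).\tag{3.1}$$

In particular, $u_*(x)\cdot\mu(x)=0$.

Let $\psi=(\psi_1,\dots,\psi_7)$ be homogeneous harmonic cubics with $\sum_j\psi_j(\theta)\psi_j(\theta')=P_3(t)$. With the spherical gradient $\nabla_S$, set

$$z_j=r^{3/4}\psi_j(\theta),\qquad s_j=\tfrac7{300}\,r^{-1/4}\bigl(12\psi_j(\theta)\theta+\tfrac74\nabla_S\psi_j(\theta)\bigr).$$

Since $\Delta_S\psi_j=-12\psi_j$, the field $s_j$ is divergence free away from the origin. As $s_j\in L^2$, it is weakly divergence free in $\Omega$.

**Lemma 3.1.** *There are a constant linear map $B$ and a constant symmetric positive definite matrix $A$ with $Bu_*=\nabla z$ and $A(u_*,\nabla z)=(\mu,s)$.*

*Proof.* By homogeneity we may work on the sphere. The fields

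$$a_j=3\psi_j\theta+\nabla_S\psi_j,\qquad b_j=-4\psi_j\theta+\nabla_S\psi_j$$

are the gradients of the harmonic functions $r^3\psi_j(\theta)$ and $r^{-4}\psi_j(\theta)$. So their components are spherical harmonics of degree $2$ and $4$, respectively. We have $\sum\psi_j^2=1$ and $\sum|\nabla_S\psi_j|^2=12$. Rotation invariance therefore gives

$$\sum_ja_j(\theta)\cdot a_j(\theta')=21P_2(t),\quad\sum_jb_j(\theta)\cdot b_j(\theta')=28P_4(t),\quad\sum_ja_j(\theta)\cdot b_j(\theta')=0 .$$

Moreover, $\nabla z_j=(19a_j+9b_j)/28$ and $s_j=(76a_j-27b_j)/1200$. Together with (3.1) this yields

$$(u_*,\nabla z)(\theta)\cdot(\mu,s)(\theta')=\tfrac8{15}+\bigl(\tfrac{361}{400}-\tfrac{16}{21}\bigr)P_2(t)+\bigl(\tfrac8{35}-\tfrac{81}{400}\bigr)P_4(t).$$

All three coefficients are positive.

Let the vector $e(\theta)\in\mathbb R^{15}$ list orthonormal bases of the spherical harmonics of degrees $0,2,4$. Then $(u_*,\nabla z)=C_1e$ and $(\mu,s)=C_2e$ with constant matrices $C_1,C_2$. By the addition theorem, $C_1^TC_2$ is diagonal and positive definite. Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}C_1)^\perp$, and set

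$$A=C_2(C_1^TC_2)^{-1}C_2^T+\Pi .$$

Then $A$ is positive semidefinite and $AC_1=C_2$. If $A\xi\cdot\xi=0$, then $\xi=C_1\xi'$ with $C_2^TC_1\xi'=0$, so $\xi=0$.

Finally, the entries of $u_*$ are the quartic monomials in $\theta$. They span the same space as the entries of $e$, which gives $B$. □

For $\delta\in(0,1]$, consider

$$\min\frac12\int_\Omega A(u,\nabla y+\delta\nabla\psi)\cdot(u,\nabla y+\delta\nabla\psi)\,\mathrm dx,\qquad\Delta y=\operatorname{div}(Bu),\quad u(x)\in U.\tag{3.2}$$

**Theorem 3.2.** *The second variation of (3.2) is coercive and independent of $\delta$. At $Z_h=0$, the function $H'(Z_h)$ is $\delta$ times a fixed polynomial. Nevertheless, for every $\delta>0$ the problem has no bounded stationary point. If $U$ is replaced by $U\cap\{|u|\le1\}$, then the solution satisfies $\|\bar u\|_\infty=1$ for every $\delta>0$.*

*Proof.* The first two claims are immediate. The pair $\delta(u_*,z-\psi)\in L^2\times Y$ satisfies the constraints. By Lemma 3.1, the derivative of the objective at this pair towards any feasible $(u,y)$ is

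$$\delta(\mu,u-\delta u_*)+\delta\bigl(s,\nabla(y-\delta z+\delta\psi)\bigr)=\delta(\mu,u)\ge0 .$$

By strict convexity it is the only solution in $L^2\times Y$, and every stationary point is a solution. But $u_*$ is unbounded. A solution of the modified problem with $\|\bar u\|_\infty<1$ would satisfy the optimality system of (3.2), which is impossible. □

Thus coercivity and a small residual, even in $C^k$ for every fixed $k$, do not in general give a solution within the $L^\infty$-neighborhood where Taylor expansions are available.

## 4. Application to quasilinear optimal control problems

We return to (1.1)–(1.2) and write $w=(y,p)$.

**Assumption 4.1.** The functions $L$ and $E$ are of class $C^3$ in $(u,Dy)$. They and these derivatives are Hölder continuous in $x\in\bar\Omega$ with exponent $\gamma\in(0,1)$, uniformly on bounded sets. One of the following holds.

- **(a)** $n=2$.
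- **(b)** $m=1$, $d=d(x,u,y)$, and with scalar coefficients $k_{ij}$, $e_{ij}$,
$$a_i=\sum_jk_{ij}(x,u,y)\nabla y_j,\qquad L=\ell(x,u,y)+\sum_{i,j}e_{ij}(x,u,y)\nabla y_i\cdot\nabla y_j.$$
- **(c)** $U=\mathbb R^m$, or $H_{u\nabla w}\equiv0$.

Let $Z_h=(u_h,Dy_h,Dp_h)\in\mathcal K$ be arbitrary. It need not solve a discrete problem. Let $\epsilon$ be its residual (2.2) for $F=H'$. Thus $\epsilon^2$ is the sum of $\|u_h-\Pi_U(u_h-H_u(Z_h))\|^2$ and the squared $Y'$-residuals of the state and adjoint equations.

Strongly active constraints enter through a function $\kappa\ge0$, and the choice $\kappa=0$ is allowed. Let $Q$ be $H''(Z_h)$ with $\kappa I$ added to its $uu$-block. Let $Q_0$ be the block of $Q$ belonging to $X=(v,Dz)$, and let $E'=E'(u_h,Dy_h)$. Then

$$\bigl(Q(X,Dq),(X',Dq')\bigr)=(Q_0X,X')-(E'X,Dq')-(E'X',Dq).$$

Define $\mathcal A:Y\to Y'$ by $\langle\mathcal Az,\varphi\rangle=(E'(0,Dz),D\varphi)$.

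**Assumption 4.2.** The operator $\mathcal A$ is invertible. There are $K,\alpha,\beta,\tau>0$ with $\|Z_h\|_\gamma+\|\kappa\|_\gamma\le K$ and

$$\|\mathcal A^{-1}\|\le1/\beta,\tag{4.1}$$

$$H_u(x,Z_h(x))\cdot(\omega-u_h(x))\ge\tau|\omega-u_h(x)|\qquad\text{if }\kappa(x)>0,\ \omega\in U,\tag{4.2}$$

$$(Q_0X,X)\ge\alpha\|v\|^2\qquad\text{if }(E'X,D\varphi)=0\ \ \forall\varphi\in Y.\tag{4.3}$$

Only known quantities appear here. In this section and the next, all constants depend only on $\Omega,N,m,\gamma,K,\alpha,\beta,\tau$ and on the bounds for the data from Assumption 4.1 on the set $|Z|\le K+1$.

Set $\|f\|_*=\sup\{(f,W):W\in\mathcal V,\ \|W\|\le1\}$, $s=1+\|Q\|/\beta$, and $c_0=s^4/\alpha+(s+1)/\beta$.

**Lemma 4.3.** *Assume (4.1) and (4.3). If $W=(v,Dz,Dq)\in\mathcal V$ and $\lambda\in L^2$ satisfy $(\lambda,v)\ge0$, then*

$$\|W\|\le c_0\|QW+(\lambda,0,0)\|_*.\tag{4.4}$$

*Problem (2.3) is uniquely solvable, and $\|T(g)-T(g')\|\le c_0\|g-g'\|_*$.*

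*Proof.* Let $\rho$ be the dual norm in (4.4), and let $X=(v,Dz)$. Testing with $(0,0,D\varphi)$ gives $|(E'X,D\varphi)|\le\rho\|D\varphi\|$. So there is $\zeta\in Y$ with $\|D\zeta\|\le\rho/\beta$ such that $X^0=X-(0,D\zeta)$ satisfies the equation in (4.3). By (4.1), $\|X^0\|\le s\|v\|$.

Testing with $(X^0,0)$ gives $(Q_0X,X^0)\le\rho\|X^0\|$. Hence

$$\alpha\|v\|^2\le(Q_0X^0,X^0)\le s\rho\|X^0\|\le s^2\rho\|v\|,$$

and $\|X\|\le(s^3/\alpha+1/\beta)\rho$. Testing with $(0,D\varphi,0)$ gives $\beta\|Dq\|\le\rho+\|Q\|\|X\|$. This proves (4.4).

Problem (2.3) is the optimality system of a linear-quadratic problem whose reduced functional is strongly convex by (4.3). So it has a solution. Every solution satisfies $QZ+g+(\lambda,0,0)\perp\mathcal V$ with $\lambda\in N_U(u)$ a.e. Since $N_U$ is monotone, (4.4) applies to the difference of two solutions. □

The following estimate is proved in Section 5.

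**Proposition 4.4.** *Under Assumptions 4.1 and 4.2, there are constants $\sigma\in(0,\gamma]$ and $c_\sigma$ such that (2.5) holds.*

We also need coercivity for approximate solutions of the linearized equation.

**Lemma 4.5.** *Assume (4.1) and (4.3). Let $\delta\le\beta/2$, and let $X=(v,Dz)$ satisfy $|(E'X,D\varphi)|\le\delta\|X\|\|D\varphi\|$ for all $\varphi\in Y$. Then $\|X\|\le2s\|v\|$ and $(Q_0X,X)\ge(\alpha-C\delta)\|v\|^2$.*

*Proof.* Define $X^0$ as in the previous proof. Then $\|X-X^0\|\le\delta\|X\|/\beta$, so $\|X\|\le2\|X^0\|\le2s\|v\|$. Now apply (4.3) to $X^0$. □

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold. There are positive constants $\epsilon_0,R,\sigma,C$, depending only on the quantities listed after Assumption 4.2, such that $\epsilon\le\epsilon_0$ implies the following.*

1. *There is exactly one stationary point with $\|\bar Z-Z_h\|_\infty\le R$. It satisfies $\|\bar Z\|_\sigma\le C$ and*
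$$C^{-1}\epsilon\le\|\bar Z-Z_h\|\le C\epsilon .$$
2. *Conditions (4.1)–(4.3) hold at $\bar Z$ with $\beta/2,\tau/2,\alpha/2$. In particular, (1.4) holds with constant $\alpha/2$ and strongly active set $\{\kappa>0\}$.*
3. *Every admissible pair with $\|u-\bar u\|_\infty+\|Dy-D\bar y\|_\infty\le R$ satisfies*
$$J(u,y)\ge J(\bar u,\bar y)+\tfrac\alpha4\|u-\bar u\|^2 .$$

*Proof.* We apply Theorem 2.3 to $F(Z)=H'(Z)+(\kappa(u-u_h),0,0)$, which has the same residual at $Z_h$. Here $g_Z(x)=\hat g(x,Z(x)-Z_h(x))$ with

$$\hat g(x,W)=H'(x,Z_h(x)+W)-H''(x,Z_h(x))W-Q(x)Z_h(x).$$

For $|W|\le R\le1$, this function is bounded and $\gamma$-Hölder in $x$ with constant $C$, and Lipschitz in $W$ with constant $CR$. This gives (2.6). Lemma 4.3 and Proposition 4.4 give (2.4) and (2.5). We choose $R$ small enough for the first part of Assumption 2.2 and for the estimates below. Then we choose $\epsilon_0$ such that the second part holds.

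Let $Z$ solve (2.1) or (1.3), with $\|Z-Z_h\|_\infty\le R$. Where $\kappa>0$, the pointwise variational inequality and (4.2) give

$$0\ge H_u(Z)\cdot(u-u_h)\ge(\tau-CR)|u-u_h|.$$

So $u=u_h$ there, and $F(Z)=H'(Z)$. The two problems thus have the same solutions in this ball, and the first claim follows. We also obtain (4.2) at $\bar Z$ with $\tau/2$.

The coefficients of the linearizations at $\bar Z$ and $Z_h$ differ by at most $CR$. A Neumann series gives (4.1) at $\bar Z$, and Lemma 4.5 with $\delta=CR$ gives (4.3).

For the third claim, let $X=(v,Dz)=(u-\bar u,Dy-D\bar y)$. Subtracting the two state equations shows that Lemma 4.5 applies with $\delta=CR$. The state equations, Taylor's formula and the adjoint equation yield

$$J(u,y)-J(\bar u,\bar y)=\int_\Omega H(u,Dy,D\bar p)-H(\bar Z)\,\mathrm dx\ge(H_u(\bar Z),v)+\tfrac12(H_{XX}(Z_h)X,X)-CR\|X\|^2 .$$

If $KR\le\tau$, then $H_u(\bar Z)\cdot v\ge\frac12\kappa|v|^2$ pointwise. So the right-hand side is at least

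$$\tfrac12(Q_0X,X)-CR\|X\|^2\ge(\alpha/2-CR)\|v\|^2.\qquad\square$$

Conversely, every Hölder continuous solution with these properties passes the test from sufficiently good approximations.

**Corollary 4.7.** *Let Assumption 4.1 hold, and let a stationary point $\bar Z$ satisfy Assumption 4.2 in place of $Z_h$. Let $Z_j\in\mathcal K$ be bounded in $C^{0,\gamma}$ and converge to $\bar Z$ in $L^2$. Replace $u_j$ by $\Pi_U(u_j-H_u(Z_j))$. Then Theorem 4.6 applies at these points for all large $j$, and the solution it provides is $\bar Z$.*

*Proof.* The convergence is uniform by (2.7). Since $\bar u=\Pi_U(\bar u-H_u(\bar Z))$, the modified sequence is also bounded in $C^{0,\gamma}$ and converges uniformly. Its residuals tend to zero.

Where $\kappa>0$, condition (4.2) gives $\Pi_U(\bar u-H_u(\bar Z)+e)=\bar u$ for all $|e|\le\tau$. So the modified controls equal $\bar u$ there for large $j$. As in the previous proof, (4.1)–(4.3) then hold with halved constants. Thus $\epsilon_0$ and $R$ can be chosen independently of $j$, and uniqueness identifies the solution. □

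For $m=1$, the corollary covers the usual strong sufficient condition, in which (1.4) is required for all $v$ vanishing on $\{|H_u(\bar Z)|>2\tau\}$. By Young's inequality, one can take for $\kappa$ a large multiple of $(|H_u(\bar Z)|-\tau)_+$. Finite element functions with discontinuous gradients must be smoothed before the test is applied.

## 5. Hölder estimate for the linearized problem

Let $f_O$ be the mean of $f$ over $O$, and set $\operatorname{osc}(f,O)=|O|^{-1/2}\|f-f_O\|_{L^2(O)}$. We use three classical results, see [6]. In the first two, the equation holds on a ball, and the Hölder seminorm on the left is taken on the concentric ball of half the radius.

- *De Giorgi–Nash.* If a scalar $s\in H^1$ solves $\operatorname{div}(\mathbf a\nabla s)=0$ with bounded, uniformly positive definite $\mathbf a$, then $[s]_{\sigma_0}\le C\|\nabla s\|$. Here $\sigma_0\in(0,1)$ and $C$ depend only on $n$, the radius, and the ellipticity bounds.
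- *Schauder.* If $\Delta w=\operatorname{div}f$, then $[\nabla w]_{\sigma_0}\le C([f]_{\sigma_0}+\|\nabla w-c\|)$ for every constant $c$.
- *Campanato.* If $\operatorname{osc}(f,\Omega\cap B(x,\rho))\le\Lambda\rho^\sigma$ for all $x\in\bar\Omega$ and $\rho\le r_*$, then $\|f\|_\sigma\le C(\Omega,\sigma,r_*)(\Lambda+\|f\|)$.

**Freezing the coefficients.** We consider patches $O_r=\Phi(B_r)\subset\Omega$ around a point $x_0$.

In the *interior case*, $B_r$ is a ball centered at $0$, and $\Phi(\xi)=x_0+\xi$. In the *boundary case*, $x_0\in\partial\Omega$. We choose orthonormal coordinates with $x_0=0$ and inner normal $e_n$. Then $B_r$ is the upper half ball, and $\Phi(\xi)=\xi+\psi(\xi')e_n$, where the graph of $\psi$ is the boundary. In both cases $\det\Phi'=1$ and $|\Phi'-I|\le Cr$.

For $W=(v,D\zeta)\in\mathcal V$, where $\zeta\in Y\times Y$, write $\hat W=(v\circ\Phi,\nabla(\zeta\circ\Phi))$. Let $A$ be the block of $Q(x_0)$ belonging to $(u,\nabla w)$. We split vectors of this type as $f=(f_1,f_2)$. Define $Q_r:\mathcal V\to\mathcal V$ by

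$$(Q_rW,W')=\int_{\Omega\setminus O_r}QW\cdot W'+\int_{B_r}A\hat W\cdot\hat W'.$$

The embedding $H^1\subset L^{2n/(n-1)}$ gives

$$\|\zeta\|_{L^2(O_r)}\le Cr^{1/2}\|W\|.\tag{5.1}$$

Hence $\|(Q_r-Q)W\|_*\le C(r^\gamma+r^{1/2})\|W\|$. Fix $r_0$ such that this is at most $\|W\|/(2c_0)$ for $r\le r_0$. Then Lemma 4.3 holds for $Q_r$ with constant $2c_0$. For the existence part, use the contraction $Z\mapsto T(g+(Q_r-Q)Z)$.

**Lemma 5.1.** *Let $v,\lambda\in L^2(B_r)$ with $\lambda\cdot v\ge0$, let $\zeta\in H^1_0(B_r)$, and set $f=A(v,\nabla\zeta)+(\lambda,0)$. Then, with norms on $B_r$,*

$$\|(v,\nabla\zeta)\|\le C\Bigl(\|f_1\|+\sup_{\|\nabla\varphi\|\le1}(f_2,\nabla\varphi)\Bigr).\tag{5.2}$$

*Here $\varphi\in H^1(B_r)$, and in the boundary case $\varphi$ vanishes on the flat boundary. Moreover, for vectors $v,\omega,\lambda,\xi$ with $\lambda\cdot v\ge0$ and $|\xi|=1$,*

$$|v|+|\omega|\le C(|f_1|+|f_2\xi|),\qquad\text{where }f=A(v,\omega\otimes\xi)+(\lambda,0).\tag{5.3}$$

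*Proof.* Transport the functions to $O_r$, extend them by zero, and apply (4.4) for $Q_r$. This gives (5.2).

For (5.3), take $\chi\in C_c^\infty(B_r)$, $\chi\ne0$, and insert

$$\chi v\cos(j\xi\cdot x),\qquad j^{-1}\chi\omega\sin(j\xi\cdot x),\qquad\chi\lambda\cos(j\xi\cdot x)$$

into (5.2). The resulting field is $\chi f\cos(j\xi\cdot x)+O(1/j)$. Write $f_2=(f_2\xi)\otimes\xi+f'$, so that $f'\xi=0$. Two integrations by parts give

$$\int\chi\cos(j\xi\cdot x)f'\cdot\nabla\varphi=-\int\cos(j\xi\cdot x)(f'\nabla\chi)\cdot(\varphi-\varphi_{B_r})=O(1/j)\|\nabla\varphi\|.$$

Now let $j\to\infty$. □

We call $P=(u,\nabla w)\in L^2(B_r)$ a *frozen solution* if there are a constant vector $g_0$ and a function $\lambda\in N_U(u)$ such that

$$f=AP+g_0+(\lambda,0)\quad\text{satisfies}\quad f_1=0,\quad\operatorname{div}f_2=0.\tag{5.4}$$

In the boundary case we also require $w=0$ on the flat boundary.

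**Lemma 5.2.** *There are constants $\sigma_0\in(0,1)$ and $C$ such that every frozen solution satisfies*

$$\operatorname{osc}(P,B_\rho)\le C(\rho/r)^{\sigma_0}\operatorname{osc}(P,B_r),\qquad0<\rho\le r.$$

*Proof.* Since (5.2) is invariant under scaling, we take $r=1$. It suffices to consider small $\rho$.

*Step 1: first derivatives.* Let $\rho\le1/2$ and $\Sigma=B_{2\rho}\setminus\bar B_\rho$. We claim that

$$\|\nabla P\|_{L^2(B_\rho)}\le C\rho^{-1}\|P-P_\Sigma\|_{L^2(\Sigma)}.\tag{5.5}$$

Let $e$ be a coordinate direction, tangential in the boundary case. Set $c=(\partial_ew)_\Sigma$ in the interior case and $c=0$ in the boundary case. Then

$$\|\partial_ew-c\|_{L^2(\Sigma)}\le C\|P-P_\Sigma\|_{L^2(\Sigma)}.$$

To see this in the boundary case, apply the Poincaré and trace inequalities to $w-(\nabla w)_\Sigma\,x$. Its trace on the flat boundary is $-(\nabla w)_\Sigma\,x$. Hence the tangential part of $(\nabla w)_\Sigma$ is bounded by $C\operatorname{osc}(P,\Sigma)$.

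Let $\eta$ be a smooth cut-off function with $\eta=1$ for $|x|\le4\rho/3$ and $\eta=0$ for $|x|\ge5\rho/3$. Let $\delta$ denote a difference quotient in direction $e$ with small step. By monotonicity, $\delta\lambda\cdot\delta u\ge0$. We apply (5.2) to $\eta\,\delta u$, $\eta(\delta w-c)$ and the multiplier $\eta\,\delta\lambda$. The corresponding field is

$$\eta\,\delta f+A\bigl(0,(\delta w-c)\otimes\nabla\eta\bigr).$$

The $L^2$-norm of the second term is bounded by the right-hand side of (5.5). In the first term, $\delta f_1=0$.

In the interior case we may assume $\varphi_\Sigma=0$ in (5.2). Then $\|\varphi\|_{L^2(\Sigma)}\le C\rho\|\nabla\varphi\|$ in both cases. Since $\operatorname{div}\delta f_2=0$,

$$(\eta\,\delta f_2,\nabla\varphi)=-(\delta f_2,\varphi\otimes\nabla\eta)\le C\rho^{-1}\|P-P_\Sigma\|_{L^2(\Sigma)}\|\nabla\varphi\|.$$

For the last inequality we subtracted the mean of $f_2$ and moved $\delta$ onto $\varphi\otimes\nabla\eta$. This proves (5.5) for $\partial_eP$.

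It remains to bound the normal derivative in the boundary case. The same argument on small interior balls gives $P,\lambda\in H^1_{\rm loc}(B_1)$, and $\partial_i\lambda\cdot\partial_iu\ge0$ a.e. Apply (5.3) pointwise with $\xi=e_n$ to $(\partial_nu,\partial_n^2w,\partial_n\lambda)$. By (5.4), its right-hand side is bounded by the tangential derivatives of $P$. The remaining entries $\partial_n\partial_iw$, $i<n$, are themselves tangential derivatives of $P$. Thus (5.5) holds. In particular,

$$\|\nabla P\|_{L^2(B_{1/2})}\le C\operatorname{osc}(P,B_1).\tag{5.6}$$

*Step 2: case (a).* Let $I(\rho)=\int_{B_\rho}|\nabla P|^2$. Poincaré's inequality on $\Sigma$ and (5.5) give $I(\rho)\le C(I(2\rho)-I(\rho))$ for $\rho\le1/4$. Hence $I(\rho)\le\frac C{1+C}I(2\rho)$. Iteration yields $I(\rho)\le C\rho^{2\sigma_0}I(1/2)$ for some $\sigma_0\in(0,1)$. Since $n=2$, we have $\operatorname{osc}(P,B_\rho)^2\le CI(\rho)$, and (5.6) gives the claim.

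*Step 3: case (b).* Here $H$ depends on $\nabla w$ only through $\frac12\sum G_{ij}(x,u,y)\nabla w_i\cdot\nabla w_j$, with symmetric $G$. We evaluate $G$ at $(x_0,Z_h(x_0))$ and set $b=G_u\nabla w_h(x_0)\in\mathbb R^{2N\times n}$. With the $uu$-entry $\nu_0$ of $A$, the equations (5.4) become

$$\lambda=-\nu_0u-b\cdot\nabla w+\text{const},\qquad\operatorname{div}(G\nabla w+bu)=0.\tag{5.7}$$

Take $v=0$ and $\lambda=-b\cdot(\omega\otimes\xi)$ in (5.3). This gives $|G^{-1}|\le C$. Define

$$S=\nu_0I-b^TG^{-1}b .$$

Now take $v=1$ and $\omega=-G^{-1}b\xi$. We get $1\le C|S\xi\cdot\xi+\lambda|$ for every $\lambda\ge0$, and therefore

$$S\xi\cdot\xi\ge1/C\qquad\text{for }|\xi|=1.\tag{5.8}$$

In the boundary case, the tangential derivatives of $w_h$ vanish at $x_0$. So only the last column of $b$ can be non-zero. We extend $w$ oddly and $u,\lambda$ evenly. The tangential components of $G\nabla w+bu$ are then odd, and the normal component is even. Hence (5.7) holds on the full ball. The extended $P$ is in $H^1$ on the full ball of radius $1/2$, because the tangential derivatives of $w$ have zero trace. So we may work on full balls in both cases.

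The second equation in (5.7) gives $\Delta w=-G^{-1}b\nabla u$. Applying $\Delta$ to the first equation, we obtain

$$\Delta\lambda+\operatorname{div}(S\nabla u)=0 .$$

Set $s=u+\lambda$. Then $u=\Pi_U(s)$. As $U$ is an interval, $\nabla u=\chi\nabla s$ and $\nabla\lambda=(1-\chi)\nabla s$, where $\chi$ is the characteristic function of $\{s\in\operatorname{int}U\}$. Thus

$$\operatorname{div}\Bigl(\bigl((1-\chi)I+\chi S\bigr)\nabla s\Bigr)=0 .$$

By (5.8) this equation is uniformly elliptic, whatever the active set is. The De Giorgi–Nash theorem and (5.6) bound the Hölder seminorm of $s$, and hence of $u$, on $B_{1/4}$ by $C\operatorname{osc}(P,B_1)$. Schauder's estimate for $\Delta w=-\operatorname{div}(G^{-1}bu)$ gives the same bound for $\nabla w$ on $B_{1/8}$.

*Step 4: case (c).* If $U=\mathbb R^m$, then $\lambda=0$. If $H_{u\nabla w}=0$, then $A$ is block diagonal, and (5.3) applied to $(\partial_iu,0,\partial_i\lambda)$ gives $\nabla u=0$. So $\lambda$ is constant in both situations.

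For $e$ as in Step 1, $\partial_eP$ is therefore a frozen solution on $B_{1/2}$ with $U=\mathbb R^m$. Repeating (5.6), we bound all derivatives in such directions up to order $n+1$ on a fixed smaller ball or half ball.

In the boundary case, (5.3) with $\lambda=0$ shows that $(v,\omega)\mapsto(f_1,f_2e_n)$ is boundedly invertible. So $\partial_nP$ is a fixed linear function of the tangential derivatives of $P$. Every derivative of $P$ is thus a combination of tangential derivatives of the same order. Sobolev's embedding gives $|\nabla P|\le C\operatorname{osc}(P,B_1)$ on that smaller set. □

*Proof of Proposition 4.4.* Let $\sigma=\min(\gamma,\sigma_0/2)$, $g\in C^{0,\sigma}$, and $Z=(u,w,\nabla w)=T(g)$. Since $Z_h=T(-QZ_h)$, Lemma 4.3 gives $\|Z\|\le C(1+\|g\|_\sigma)$. Set

$$\Psi(O)=\|g\|_\sigma+|O|^{-1/2}\|Z\|_{L^2(O)}.$$

*Comparison.* Fix a patch $O_r$ with $r\le r_0$. Let $g_0$ be the $(u,\nabla w)$-part of $g(x_0)+Q(x_0)(0,w_{O_r},0)$. Let $Z^0\in\mathcal K$ solve

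$$(Q_rZ^0,W)+\int_{\Omega\setminus O_r}g\cdot W+\int_{B_r}g_0\cdot\hat W\ge0\qquad\forall W\in\mathcal K-Z^0 .$$

Then $\hat Z^0$ is a frozen solution. The function $Z$ solves the same inequality up to the functional

$$W\mapsto\int_{O_r}(QZ+g)\cdot W-\int_{B_r}(A\hat Z+g_0)\cdot\hat W .$$

This functional has norm at most $Cr^{n/2+\sigma}\Psi(O_r)$. For the terms containing the undifferentiated test function $\zeta$, this follows from (5.1). For the others, use the Hölder continuity of $Q$ and $g$, the bound $|\Phi'-I|\le Cr$, and $\|w-w_{O_r}\|_{L^2(O_r)}\le Cr\|Z\|_{L^2(O_r)}$.

Hence $\|Z-Z^0\|\le Cr^{n/2+\sigma}\Psi(O_r)$. Lemma 5.2 for $\hat Z^0$ and Poincaré's inequality for $w$ now give

$$\operatorname{osc}(Z,O_\rho)\le C(\rho/r)^{\sigma_0}\operatorname{osc}(Z,O_r)+C(r/\rho)^{n/2}r^\sigma\Psi(O_r),\qquad\rho\le r.\tag{5.9}$$

*Arbitrary centers.* For small $r_0$, (5.9) also holds for the sets $\Omega_\rho=\Omega\cap B(x,\rho)$ with any $x\in\bar\Omega$. Let $d_x=\operatorname{dist}(x,\partial\Omega)$. The case $r\le d_x$ is the interior case, and the case $\rho\ge r/16$ is trivial. If $d_x\le\rho<r/16$, we use the patches at a nearest boundary point, for which $\Omega_\rho\subset O_{4\rho}\subset O_{r/4}\subset\Omega_r$. If $\rho<d_x<r$, we combine the estimates for the pairs $(\rho,d_x)$ and $(d_x,r)$.

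*Iteration.* Choose $\theta\in(0,1)$ with $C\theta^{\sigma_0}\le\theta^\sigma/2$. For $r_*\le r_0$, set $\rho_j=\theta^jr_*$ and $a_j=\rho_j^{-\sigma}\operatorname{osc}(Z,\Omega_{\rho_j})$. Then

$$a_{j+1}\le\tfrac12a_j+C\Psi(\Omega_{\rho_j}).$$

The means of $Z$ over consecutive sets differ by at most $C\rho_j^\sigma a_j$. Therefore

$$\Psi(\Omega_{\rho_j})\le\Psi(\Omega_{r_*})+Cr_*^\sigma\max_{i\le j}a_i .$$

For a sufficiently small constant $r_*$ we obtain $a_{j+1}\le\frac34\max_{i\le j}a_i+C\Psi(\Omega_{r_*})$. Thus $\sup_ja_j\le C(1+\|g\|_\sigma)$, uniformly in $x$. Campanato's theorem gives (2.5). □

## 6. An optimal control problem in the diffusion coefficient

Let $n\ge2$, $\nu>0$, $0<u_a<u_b$, and $f,y_d,u_d\in C^{0,\gamma}(\bar\Omega)$. We minimize

$$J(u,y)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u-u_d\|^2\tag{6.1}$$

subject to

$$-\operatorname{div}(u\nabla y)=f,\qquad y\in H^1_0(\Omega),\qquad u_a\le u\le u_b.\tag{6.2}$$

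This is case (b) of Assumption 4.1. We explain how to check Assumption 4.2.

**Residual and solution estimates.** Condition (4.1) holds with $\beta=u_a/(1+C_F^2)$, where $C_F$ is the Friedrichs constant. Condition (4.2) is a pointwise condition on $H_u=\nu(u_h-u_d)-\nabla y_h\cdot\nabla p_h$. The state residual is at most $\|u_h\nabla y_h-\varsigma\|+\|\operatorname{div}\varsigma+f\|$ for every $\varsigma\in H(\operatorname{div})$. The adjoint residual is bounded in the same way, as in [14].

**Coercivity check.** Condition (4.3) reads

$$q(v):=\int_\Omega(\nu+\kappa)v^2+z^2-2v\nabla p_h\cdot\nabla z\,\mathrm dx\ge\alpha\|v\|^2,\tag{6.3}$$

where $z\in H^1_0(\Omega)$ solves $\operatorname{div}(u_h\nabla z+v\nabla y_h)=0$. The last term in $q$ is in general not compact, and discrete eigenvalues give no lower bound.

Let $t$ be a positive Lipschitz function on $\bar\Omega$. Test the equation for $z$ with $2tz$ and add the result to $q$. This gives

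$$q(v)-\alpha\|v\|^2=\int_\Omega b_t(v,\nabla z)+z^2+2z(u_h\nabla z+v\nabla y_h)\cdot\nabla t\,\mathrm dx,\tag{6.4}$$

where

$$b_t(v,\xi)=(\nu+\kappa-\alpha)v^2+2v(t\nabla y_h-\nabla p_h)\cdot\xi+2tu_h|\xi|^2 .$$

The first check is pointwise: for some $\eta>0$,

$$b_t(v,\xi)\ge2\eta(v^2+|\xi|^2)\qquad\forall x\in\bar\Omega,\ v\in\mathbb R,\ \xi\in\mathbb R^n.\tag{6.5}$$

The remaining terms are compact, and we treat them by the method of intermediate problems [15]. Choose $k>\|\nabla t\|_\infty\|(u_h,\nabla y_h)\|_\infty$. Cover $\Omega$ by finitely many non-overlapping cubes with side length at most $\pi\eta/(4k)$. Let $e_j$ be their $L^2$-normalized characteristic functions, and extend $z$ by zero. Set

$$l_j(v)=k\sqrt{2/\eta}\,(z,e_j),\qquad\tilde q(v)=q(v)-\alpha\|v\|^2+\sum_jl_j(v)^2 .$$

We write $\tilde q(\cdot,\cdot)$ for the associated symmetric bilinear form. For trial functions $v_j\in L^2$, define

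$$\Gamma_{ij}=l_i(v_j)+l_j(v_i)-\tilde q(v_i,v_j),\qquad\rho_j=\|l_j-\tilde q(v_j,\cdot)\|_{(L^2)'}.$$

These numbers involve only finitely many coercive scalar Dirichlet problems, so they can be enclosed with the residual bounds above. The second check is

$$\lambda_{\max}(\Gamma)+\eta^{-1}\sum_j\rho_j^2\le1.\tag{6.6}$$

**Theorem 6.1.** *Conditions (6.5) and (6.6) imply (6.3). Conversely, let $Z_h$ and $\kappa$ be Hölder continuous, and let (6.3) hold with some $\alpha_*>\alpha$. Then there are $t,\eta$ satisfying (6.5). For every such choice, $\tilde q$ is coercive, and (6.6) holds strictly once the $v_j$ are close enough in $L^2$ to the solutions $v_j^*$ of $\tilde q(v_j^*,\cdot)=l_j$.*

*Proof.* Assume (6.5). Let $\Pi$ be the projection onto the span of the $e_j$, and let $\varrho^2=\|v\|^2+\|\nabla z\|^2$. Poincaré's inequality on the cubes gives $\|z\|\le\|\Pi z\|+\eta\varrho/(4k)$. By (6.4),

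$$q(v)-\alpha\|v\|^2\ge2\eta\varrho^2-2k\|z\|\varrho\ge\eta\varrho^2-\frac{2k^2}\eta\|\Pi z\|^2 .$$

So $\tilde q(v)\ge\eta\|v\|^2$. The Gram matrix $\Gamma^*=(\tilde q(v_i^*,v_j^*))$ satisfies

$$\lambda_{\max}(\Gamma^*)=\sup_{v\ne0}\frac{\sum_jl_j(v)^2}{\tilde q(v)}.$$

Hence (6.3) is equivalent to $\lambda_{\max}(\Gamma^*)\le1$. The difference $\Gamma^*-\Gamma$ is the Gram matrix of the errors $v_j^*-v_j$ with respect to $\tilde q$. Its trace is at most $\eta^{-1}\sum\rho_j^2$. This proves the first claim.

For the converse, note that the proof of (5.8) did not use (4.2). So it applies with $\nu-\alpha$ in place of $\nu$, and shows that

$$S=(\nu+\kappa-\alpha)I+u_h^{-1}(\nabla y_h\otimes\nabla p_h+\nabla p_h\otimes\nabla y_h)$$

is positive definite on $\bar\Omega$. Computing its smallest eigenvalue, we find

$$(\nu+\kappa-\alpha)u_h>|\nabla y_h||\nabla p_h|-\nabla y_h\cdot\nabla p_h .$$

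For $t=(|\nabla p_h|+\delta)/(|\nabla y_h|+\delta)$ we have

$$\frac{|t\nabla y_h-\nabla p_h|^2}{2t}\le(|\nabla y_h|+\delta)(|\nabla p_h|+\delta)-\nabla y_h\cdot\nabla p_h .$$

Thus $b_t$ is positive definite on $\bar\Omega$ for small $\delta>0$. This persists when $t$ is approximated uniformly by a Lipschitz function, which gives (6.5).

Finally, $\tilde q(v)-\sum l_j(v)^2\ge(\alpha_*-\alpha)\|v\|^2$ and the boundedness of $\tilde q$ imply $\lambda_{\max}(\Gamma^*)<1$. The left-hand side of (6.6) tends to this number as $v_j\to v_j^*$. □

**Comparison with oscillating coefficients.** Theorem 4.6 compares $\bar u$ only with uniformly close controls. One more pointwise inequality extends the comparison to all coefficients that produce a nearby state, including arbitrarily fine mixtures.

**Theorem 6.2.** *Let $\bar Z$ be the stationary point of (6.1)–(6.2) provided by Theorem 4.6. Suppose that*

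$$\nu u_a>|\nabla\bar y||\nabla\bar p|-\nabla\bar y\cdot\nabla\bar p\qquad\text{on }\bar\Omega.\tag{6.7}$$

*Then there is $\delta>0$ such that $J(u,y)\ge J(\bar u,\bar y)+\delta\|u-\bar u\|^2$ for all $(u,y)\in L^\infty\times H^1_0$ satisfying (6.2) and $\|y-\bar y\|\le\delta$.*

*Proof.* Suppose not. Then there are feasible pairs $(u_j,y_j)$ with $v_j=u_j-\bar u\ne0$, $z_j=y_j-\bar y\to0$ in $L^2$, and $J(u_j,y_j)-J(\bar u,\bar y)<\|v_j\|^2/j$.

We have $\operatorname{div}(u_j\nabla z_j+v_j\nabla\bar y)=0$. Since $H$ is quadratic in $(u,Dy)$, its expansion is exact. As in (6.4), we obtain

$$2\bigl(J(u_j,y_j)-J(\bar u,\bar y)\bigr)=2(H_u(\bar Z),v_j)+\int_\Omega b^j(v_j,\nabla z_j)+z_j^2+2z_j(u_j\nabla z_j+v_j\nabla\bar y)\cdot\nabla t\,\mathrm dx.\tag{6.8}$$

Here $b^j$ is the form $b_t$ built from $(u_j,\bar y,\bar p)$ with $\kappa=\alpha=0$. By (6.7) and $u_j\ge u_a$, the previous proof provides a $t$ for which $b^j$ is positive definite uniformly in $j$. Also $H_u(\bar Z)v_j\ge0$ pointwise. So for large $j$,

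$$\int_\Omega|H_u(\bar Z)||v_j|\,\mathrm dx+\|v_j\|^2+\|\nabla z_j\|^2\le C\|z_j\|^2 .$$

In particular, $z_j\ne0$ and $u_j\to\bar u$ in $L^2$.

Along a subsequence, $u_j\to\bar u$ a.e., and $(v_j,z_j)/\|z_j\|$ converges weakly in $L^2\times H^1_0$ to some $(v,z)$ with $\|z\|=1$. The limit solves the linearized equation at $\bar Z$, so $v\ne0$. The bound on the first integral gives $v=0$ on $\{\kappa>0\}$.

The square roots of the matrices of $b^j$ converge boundedly almost everywhere. Hence the integral of $b^j$ is lower semicontinuous along the normalized sequence. The other integrals over $\Omega$ in (6.8) converge, since $z_j/\|z_j\|\to z$ in $L^2$. Divide (6.8) by $\|z_j\|^2$, drop the non-negative term $2(H_u(\bar Z),v_j)$, and pass to the limit. With $X=(v,Dz)$ this gives $(H_{XX}(\bar Z)X,X)\le0$, which contradicts the second claim of Theorem 4.6. □

Since $\|\bar Z-Z_h\|_\infty\le C\epsilon^\vartheta$, condition (6.7) can be checked at $Z_h$ with a margin of this order. For $n=2$, its non-strict version is necessary where the control constraints are inactive, by the maximum principle in [13].
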